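# On the Limits of Distributed Coding in Content-Centric Mobile Networks with Short Subpackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content-centric mobile ad hoc network is studied in which $n$ nodes move according to the reshuffling model, have memory for a constant number of files, and request files from a library of size $M$ under a Zipf law with exponent $\alpha$. A file consists of $K$ subpackets, of which a node can receive only a constant number per time slot. Both $M$ and $K$ are sublinear powers of $n$. For subpackets of polylogarithmic length, we determine the optimal throughput and delay over all *distributed* protocols, up to polylogarithmic factors. In such a protocol, each slot has a common, predetermined transmission range, each transmission is determined by the nodes within a constant multiple of that range, and a node learns about other nodes only from the bits it receives. Nonlinear coding across files, relaying, overhearing, and cache updates are all allowed. The optimal delay is $K+\sqrt K M^{\rho}$, where $\rho=\min\{1/2,\max\{3/2-\alpha,0\}\}$, and the optimal throughput is its reciprocal. Single-hop delivery of maximum distance separable (MDS)-coded subpackets attains both. For the same mobility, subpacket length, and class of protocols, we also show that unicast throughput under a deadline $D\le n$ is at most $\sqrt{D/n}$ times a polylogarithmic factor, even with unlimited memory. Ying, Yang, and Srikant established this trade-off under the assumption that different flows are never coded together.

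## I. Introduction

Caching lets mobile devices obtain content from one another. When the devices move quickly, however, a contact carries only a small piece of a file. A designer may respond by coding across files, exploiting overheard packets, or using the caches as relay buffers. This paper asks how much such techniques can achieve together.

### A. Prior Work

Gupta and Kumar [2] initiated the study of capacity scaling, and Grossglauser and Tse [3] showed that mobility supports a constant per-node throughput. The price in delay under independent reshuffling was studied in [4]–[6]. For fast mobility, Ying, Yang, and Srikant [6] proved that a deadline $D$ limits the unicast throughput to $O(\sqrt{D/n})$, and they attained this order for $D$ between $\omega(n^{1/3})$ and $o(n)$. Their converse rests on their Assumption 1, which forbids coding together packets for different destinations. They identify it as their only significant restriction. Coding has also been used to improve the trade-off in [7], and an example in [8] shows that coding across flows can increase the capacity of a mobile network.

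For content-centric networks, optimal replication was found in [9] for static nodes and in [10] for mobile nodes. The closest work to ours is that of Malik, Lim, and Shin [1], who introduced subpacketization into the mobile model. They optimized the cache allocation for two single-hop strategies, namely sequential reception of uncoded subpackets and random reception of MDS-coded subpackets. Their optimality statements hold within these two strategies.

Such restrictions cannot be dismissed by a counting argument. Coded caching [11], [12] shows that side information can make one packet useful to many users with different requests. The gain of clique-cover delivery with random placement is limited for short files [13], but nonlinear codes can greatly outperform linear ones in the related index coding problem [14]. We know of no published converse for the mobile networks of [1] or [6] that is tight up to polylogarithmic factors and allows arbitrary coding.

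### B. Main Contribution

We consider reshuffling mobility and the distributed protocols of Definition 1. These use one range per slot and may compute arbitrary functions of locally available data, but all information that a node retains about other nodes must arrive over the channel. Let $F$ be the number of bits in a subpacket. Our contributions are as follows.

- We bound the information that one slot can deliver to all nodes, whatever side information they have accumulated (Theorem 1).
- For polylogarithmic $F$ and memory of $\Theta(K)$ subpackets, we determine the optimal content delivery throughput and delay up to polylogarithmic factors, for every Zipf exponent (Theorem 2).
- For polylogarithmic $F$, we extend the unicast converse of [6] to arbitrary coding by distributed protocols, losing a polylogarithmic factor (Theorem 3).

Our bounds are explicit in $F$ and weaken polynomially as it grows. The converses are the main contribution. The matching scheme combines the MDS placement of [1] with opportunistic scheduling as in [6].

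The converse removes the slots of an execution one at a time, starting with the last. In exchange for a slot, all nodes receive one short common message, which describes a few sample neighborhoods. Each node uses it to simulate what it would have heard there. When no slot remains, a short common message must account for many independent files, and this limits the throughput.

Removing rounds in this way is in the spirit of round elimination [15]. The message is built by greedy mixing of predictors, as in [16]. Lemma 1 is a variant of an inequality of Carlen, Lieb, and Loss [18], and Lemma 3 adapts the acyclic bound of index coding [17].

### C. Organization

Section II gives the model, and Section III presents a delivery protocol. Section IV bounds the information delivered in a slot. Section V derives the optimal performance, Section VI treats unicast traffic, and Section VII concludes. Longer proofs are in the Appendix.

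### D. Notations

The function $\log$ has base 2, and entropies are in bits unless stated otherwise. Asymptotic notation refers to $n\to\infty$, with constants that depend only on the fixed parameters of the model. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

## II. Prerequisite and System Model

### A. Two Standard Inequalities

For every conditional distribution $Q$,

$$H(U\mid Z)\le \mathbb E\log\frac1{Q(U\mid Z)}. \tag{1}$$

For distributions $P,P_0$ on a finite set, a function $f$ with values in $[-\infty,\infty)$, and $\mu>0$,

$$\mathbb E_P f\le \mu\ln \mathbb E_{P_0}e^{f/\mu}+\mu\,\mathrm{KL}(P\|P_0), \tag{2}$$

where the divergence is in nats.

### B. System Model

The network area is the unit torus, discretized into a square grid $\mathcal P$ whose size is a power of 4 between $n^2$ and $n^4$. In each slot, node $v$ takes a uniformly random position $\xi_v\in\mathcal P$, independently of the other nodes and of the past.

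The library consists of $M=\Theta(n^\beta)$ independent uniform files $W_1,\dots,W_M$. Each has $K=\Theta(n^\gamma)$ subpackets of $F$ bits, where $0<\beta,\gamma<1$ and $\log n\le F\le\sqrt n$. Requests are independent, and file $m$ is requested with probability

$$p_m=\frac{m^{-\alpha}}{H_\alpha(M)},\qquad H_\alpha(M)=\sum_{i=1}^M i^{-\alpha},\qquad \alpha\ge0 .$$

We write $p(\mathcal K)$ for the total probability of a set $\mathcal K$ of files.

**Content placement phase:** Each node has a rewritable memory of $SF$ bits, where $4K\le S=O(K)$. It serves as cache, relay buffer, and download buffer. Its initial content is an arbitrary function of the library.

**Content delivery phase:** Each node always has one pending request. Its *state* $Z_v$ consists of its memory and this request. Fix an odd constant $w\ge3$.

**Definition 1 (Distributed Protocol).** For each slot, the protocol fixes in advance a partition of $\mathcal P$ into $J$ equal square cells, where $J$ is a power of 4 that may vary between slots. The *neighborhood* $B_c$ of cell $c$ is the $w\times w$ block of cells centered at $c$. A slot proceeds as follows.

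1. Each cell $c$ produces a string $X_c\in\mathcal X=\{0,1\}^{wF}$. It is an arbitrary function of the identities, positions, and states of the nodes in $B_c$.
2. Each node $v$ in cell $c$ observes $Y_v=(\xi_v,X_c)\in\mathcal Y=\mathcal P\times\mathcal X$.
3. As an arbitrary function of $(Z_v,Y_v)$, node $v$ rewrites its memory and may deliver the requested file to its user. A delivered file must be correct, and a new request is then drawn.

All functions may depend on the slot number and on an independent common random string.

**Remark 1.** Definition 1 covers the protocol model of [1], [2] with a common range $R$ in each slot and transmissions of $O(F)$ bits, provided that every transmission has a successful receiver and is determined by the nodes within distance $O(R)$. Indeed, simultaneous transmitters are then $\Omega(R)$ apart. Only $O(1)$ of them affect a cell of side $\Theta(R)$, and $X_c$ can list their identities, positions, and packets.

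Coordination within a neighborhood is free, but a node retains only what it can compute from $Z_v$ and $Y_v$. In particular, nodes are not told the past positions of all other nodes for free.

### C. Performance Metrics

**Definition 2 (Throughput and Delay).** The per-node throughput, in files per slot, is

$$\lambda(n)=\liminf_{T\to\infty}\frac{\mathbb E[\text{number of deliveries in the first }T\text{ slots}]}{nT}.$$

Since each node always has one pending request, the delay $D(n)=1/\lambda(n)$ is the mean number of slots per request. Let $D^*(n)$ be its infimum over distributed protocols, and let $\lambda^*(n)=1/D^*(n)$.

Our delay includes slots in which a node is not scheduled. It corresponds to $na(n)D_{avg}(n)$ in the notation of [1].

## III. Content Delivery Protocol

In this section, we present a single-hop protocol in which a cell selects a requester only after finding a source for it.

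### A. Content Placement

Let $L=\lfloor\log M\rfloor+1$. For $j=1,\dots,L$, define

$$\mathcal K_j=\{m\le M:2^{j-1}\le m<2^j\},\qquad \kappa_j=\left\lceil\frac{|\mathcal K_j|}{\lfloor K/L\rfloor}\right\rceil .$$

Divide class $\mathcal K_j$ into $\kappa_j$ groups and the nodes into $\kappa_j$ teams, in both cases as evenly as possible.

Encode each file by a Reed–Solomon code of dimension $K$ over $GF(2^F)$, with a distinct evaluation point for each node. Every member of the $i$th team stores its own symbol of each file in the $i$th group. Over all classes, a node stores at most $K$ symbols.

### B. Content Delivery

Slots are assigned cyclically to the $L$ classes and to one reserve. The slots of class $j$ form frames of $\tau_j=\lceil c_2K\sqrt{\kappa_j}\rceil$ slots. They use $J$ cells, where

$$c_0\sqrt{\kappa_j}/4<n/J\le c_0\sqrt{\kappa_j}.$$

Here $c_0$ is a small constant and $c_2$ is a large constant.

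A request becomes *active* at the start of the next frame of its class. Until then, only its class is used. A *source* for an active node is another node holding a symbol of its file that it has not yet received. Each cell containing an active node and a source for it chooses one such pair uniformly at random. The source sends its symbol and the two identities. A node decodes after receiving $K$ symbols.

A request that is unfinished at the end of its frame *fails*, and its node then listens to the reserve slots. These use a single cell, in which $K$ symbols of every file are broadcast cyclically by their holders. A memory of $4KF$ bits suffices for the whole protocol.

**Proposition 1.** *This protocol achieves*

$$D(n)=O\Big(K\log n+\sqrt K\,(\log n)^{3/2}\sum_{m=1}^M p_m\sqrt m\Big).$$

*Proof.* See Appendix A. ∎

## IV. Information Delivered in a Time Slot

In this section, we compare one slot of an arbitrary distributed protocol with a message given to all nodes. The *configuration* in $B_c$ is the list of the nodes in $B_c$ and their positions. We first show that different cells behave almost independently.

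**Lemma 1.** *If each $f_c$ is a positive function of the configuration in $B_c$, then*

$$\mathbb E\prod_c f_c\le\prod_c\big(\mathbb E f_c^{\,8w^2}\big)^{1/(8w^2)}.$$

*Proof.* See Appendix B. ∎

Let $\Omega$ be a finite-valued random variable representing the past, independent of the positions $\xi=(\xi_v)$ in the present slot. Each node has a state $Z_v$ and a *target* $U_v$ that it wishes to learn. Both are functions of $\Omega$. Assume that each pair $(Z_v,U_v)$ can be written with $b\ge F$ bits.

**Theorem 1.** *Let $\log n\le g\le n$. There are numbers*

$$\mu=O(F^2),\qquad h=\Theta(gb\log n),\qquad \Gamma=O(nF^2/g),$$

*independent of the protocol and of $J$, with the following property. For every finite-valued $C$ jointly distributed with $(\Omega,\xi)$, there is an $h$-bit function $G$ of $(\Omega,C)$ such that*

$$\sum_v H(U_v\mid Z_v,C,G)\le\sum_v H(U_v\mid Z_v,Y_v,C)+\mu I(C;\xi\mid\Omega)+\Gamma. \tag{3}$$

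*This holds even if the strings $X_c$ also depend on $C$.*

*Proof.* See Appendix C. ∎

The parameter $g$ separates large cells from small ones. Large cells are few, which limits what they can tell individual nodes. Small cells can be described in $G$.

The variable $C$ will contain the messages that replace later slots. These depend on the present positions, and the mutual information in (3) accounts for that dependence.

Now consider $T$ consecutive slots. Let $\Omega_t$ be the full history through slot $t$, and let $(Z_v^t,U_v^t)$ be $b$-bit functions of $\Omega_t$, where $Z_v^t$ is the state.

**Lemma 2.** *Let $C_T$ be any function of $\Omega_T$. There are variables $C_{t-1}=(C_t,G_t)$, for $t=T,\dots,1$, with each $G_t$ of $h$ bits, such that*

$$\sum_{t=1}^T\sum_v\Big[H(U_v^{t-1}\mid Z_v^{t-1},C_{t-1})-H(U_v^{t-1}\mid Z_v^{t-1},Y_v^t,C_t)\Big]\le\mu H(C_0)+T\Gamma. \tag{4}$$

*Proof.* Apply Theorem 1 with $\Omega=\Omega_{t-1}$ and $C=C_t$, for decreasing $t$. Since $C_0$ determines $C_t$ and $\Omega_t$ determines $(\Omega_{t-1},\xi^t)$,

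$$I(C_t;\xi^t\mid\Omega_{t-1})\le H(C_0\mid\Omega_{t-1})-H(C_0\mid\Omega_t).$$

These differences sum to at most $H(C_0)$. ∎

## V. Order-Optimal Performance over All Distributed Protocols

In this section, we apply Lemma 2 to content delivery. We condition throughout on the common random string, so the protocol is deterministic.

### A. Uncertainty of New Requests

Fix a set $\mathcal K$ of files and a window of $T\le n$ consecutive slots, and put $p^*=\max_{m\in\mathcal K}p_m/p(\mathcal K)$. Let $N\le nT$ be the number of requests for files in $\mathcal K$ issued in the window. Order them by slot and then by node.

For the $i$th such request, let $A_i$ record the node, the slot within the window, and the node's memory when the request is drawn. Let $d_i$ be the requested index, and let $V_i=W_{d_i}$. For $i>N$, all three variables equal a dummy symbol $\perp$. Fix $b=\Theta(KF)$ large enough to describe $(A_i,d_i,V_i)$.

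The next lemma shows that a short common message cannot reveal most of the newly requested files, even if it is chosen after all requests are known.

**Lemma 3.** *Let $C$ be any random variable with at most $2^{h_0}$ values. Suppose that an integer $q\ge1$ satisfies $p^*qb\le KF/4$ and $h_0\le qKF/4$. Then*

$$\sum_{i=1}^{nT}H(V_i\mid A_i,d_i,C)\ge\frac{KF}2\,\mathbb EN-h_0-p^*nT.$$

*Proof.* See Appendix D. ∎

### B. Order-Optimal Performance

Lemmas 2 and 3 give the following converse.

**Proposition 2.** *In the model of Section II, every distributed protocol satisfies*

$$D(n)=\Omega\left(K+\frac{M^{1-\alpha}}{H_\alpha(M)}\sqrt{\frac{K\min\{M,n/F^2\}}{F\log n}}\right).$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *Consider the model of Section II, and let*

$$\rho=\begin{cases}1/2,&\alpha\le1,\\ 3/2-\alpha,&1<\alpha<3/2,\\ 0,&\alpha\ge3/2.\end{cases}$$

*If $F=(\log n)^{O(1)}$, then the optimal delay and throughput over distributed protocols satisfy*

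$$D^*(n)=\frac1{\lambda^*(n)}=\tilde\Theta\big(K+\sqrt K\,M^\rho\big).$$

*If $F=n^{o(1)}$, then $D^*(n)=n^{\max\{\gamma,\ \gamma/2+\beta\rho\}+o(1)}$.*

*Proof.* In both cases, $M\le n/F^2$ for large $n$. If $\alpha<3/2$, then

$$\sum_m p_m\sqrt m=\Theta\big(M^{3/2-\alpha}/H_\alpha(M)\big)=\tilde\Theta(M^\rho),$$

so Propositions 1 and 2 agree within a factor $\tilde O(\sqrt F)$. If $\alpha\ge3/2$, the sum is $O(\log M)$, and both bounds are $\tilde\Theta(K)$. ∎

### C. Performance Comparison

The table lists the best values of $1/\lambda(n)$ for polylogarithmic $F$, omitting polylogarithmic factors. For $\alpha\ge2$, the optimum $K$ is already attained in [1].

| Zipf exponent | Uncoded, sequential [1] | MDS-coded [1] | All distributed protocols |
|---|---|---|---|
| $\alpha\le1$ | $KM$ | $K+M$ | $K+\sqrt{KM}$ |
| $1<\alpha<3/2$ | $KM^{2-\alpha}$ | $K+M^{2-\alpha}$ | $K+\sqrt K M^{3/2-\alpha}$ |
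| $3/2\le\alpha<2$ | $KM^{2-\alpha}$ | $K+M^{2-\alpha}$ | $K$ |

The optimum is polynomially better than both strategies of [1] whenever $\gamma<\beta\min\{1,2-\alpha\}$. Opportunistic scheduling with MDS-coded caches obtains this entire improvement. Relaying, cache updates, and coding across files add at most a polylogarithmic factor.

Theorem 2 also gives the subpacketization needed for a delay of $\tilde O(K)$. Up to polylogarithmic factors, $K\ge M^{2\rho}$ is necessary and sufficient.

## VI. Extension to Unicast Traffic

In this section, we keep the mobility model and the channel of Definition 1, but give each node unlimited memory. As in [6], node $v$ is the source of a flow to node $v+1$ modulo $n$.

In each period of $D$ slots, each source generates $k$ independent uniform bits at predetermined times. The destination must estimate each bit within $D$ slots of its generation. Among the $nk$ bits of a period, the expected fraction of errors must be at most $1/4$. The throughput, in subpackets per slot, is $\lambda=k/(DF)$.

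We also allow a *controller* that sees all source bits and all past and present positions. It broadcasts $\lfloor\sqrt{nD}\rfloor$ bits to all nodes in every slot, at no cost.

**Theorem 3.** *Let $1\le D\le n$ and $\log n\le F\le\sqrt n$. Every distributed protocol for this traffic, with or without the controller, satisfies*

$$\lambda=O\left(F^{3/2}\sqrt{\frac{D\log n}{n}}\right).$$

*In particular, $\lambda=\tilde O(\sqrt{D/n})$ for polylogarithmic $F$.*

*Proof.* Consider the $T=2D$ slots that start with a given period. Condition on the common randomness, the earlier history, and all source bits from other periods. All entropies below are averaged over this conditioning.

Let $U_v$ be the $k$ bits of this period destined for $v$, and reveal them to their source at the start. Put

$$Z_v^t=(U_{v+1},Y_v^1,\dots,Y_v^t),$$

and let $C_T$ consist of the controller's messages in the window. Together, $Z_v^t$ and $C_T$ determine the actual state of $v$, so Theorem 1 applies. Fano's inequality for each bit and concavity of the binary entropy give

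$$\sum_vH(U_v\mid Z_v^T,C_T)\le0.82\,nk. \tag{5}$$

Partition the nodes into three sets, none containing two cyclically consecutive nodes. For such a set $\mathcal A$ and any $C$,

$$\sum_{v\in\mathcal A}H(U_v\mid U_{v+1},C)\ge H(U_{\mathcal A}\mid U_{\mathcal A^c},C)\ge|\mathcal A|k-H(C).$$

Hence

$$\sum_vH(U_v\mid Z_v^0,C)\ge nk-3H(C). \tag{6}$$

Each observation has $O(F)$ bits. Thus (5) and (6), with $C=C_T$, give $k=O(DF)$.

Set $g=\sqrt{n/(DF\log n)}$, so that the claim reads $\lambda=O(F/g)$. If $g<\log n$, it follows from $k=O(DF)$. Otherwise, apply Lemma 2 with $b=\Theta(DF)$. Then $h=O(n/g)$ and $\sqrt{nD}\le n/g$, so $H(C_0)=O(Dn/g)$. The sum in (4) telescopes, because $Z_v^t=(Z_v^{t-1},Y_v^t)$. Combining (4)–(6) gives

$$0.18\,nk\le(\mu+3)H(C_0)+T\Gamma=O(nDF^2/g),$$

which is the claim. ∎

For $D$ both $\omega(n^{1/3})$ and $o(n)$, the scheme of [6, Theorem 4] achieves throughput $\Omega(\sqrt{D/n})$ with deadline $6D$ and vanishing loss probability. It selects transmissions within individual cells and codes each flow separately. Thus, in this range and for polylogarithmic $F$, no distributed protocol improves on it by more than a polylogarithmic factor.

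## VII. Concluding Remarks

For reshuffling mobility and subpackets of polylogarithmic length, we determined the optimal performance of distributed content delivery up to polylogarithmic factors, with no restriction on the coding functions. The same argument extends the $\sqrt{D/n}$ unicast converse to arbitrary distributed coding.

We do not determine the optimum when $F$ is a power of $n$. Our converses also do not cover free global knowledge of positions, widely different ranges within one slot, or random walks with short flights. For random walks, a node's next neighborhood is no longer a fresh sample of the whole network, so a local version of Theorem 1 would be needed.

## Appendix

### A. Proof of Proposition 1

Consider a frame of class $j$, and write $\kappa=\kappa_j$. Since $\beta,\gamma<1$, we have $n/\kappa=\omega(K)$.

Given the set of active nodes, their requests are independent and follow the Zipf law conditioned on $\mathcal K_j$, because only their class has been used so far. Each group has conditional probability at most $2^{\alpha+1}/\kappa$.

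Join each active node by an edge to every other member of the team storing its file. By the Chernoff bound, this graph has maximum degree at most $c_1n/\kappa$, where $c_1=2+2^{\alpha+2}$, except with probability $e^{-\Omega(K)}$. Assume that this degree bound holds.

An unfinished active node $v$ has at least $n/(2\kappa)$ sources. A given source $u$ falls in its cell with probability $1/J$. Conditioned on this, the probability that the cell contains an edge other than $\{u,v\}$ is at most

$$\frac{2c_1n}{\kappa J}+\frac{c_1n^2}{\kappa J^2}\le2c_1c_0+c_1c_0^2\le\frac12$$

for small $c_0$. If there is no other edge, $v$ is served with probability at least $1/2$. These events are disjoint for different $u$.

Therefore, whatever happened earlier in the frame, $v$ receives a new symbol with probability at least

$$\frac{n}{8\kappa J}\ge\frac{c_0}{32\sqrt\kappa}.$$

For large $c_2$, the Chernoff bound shows that $v$ fails with probability $e^{-\Omega(K)}$.

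A request of class $j$ that does not fail lasts at most $2(L+1)\tau_j$ slots. A failure adds $O(LMK)$ slots. Let $N_T$ count the requests issued through slot $T$, which exceeds the number of deliveries by $n$. The class of each request is independent of the event that it is issued. Since every node is always waiting for a file,

$$nT\le 2(L+1)\,\mathbb EN_T\sum_jp(\mathcal K_j)\tau_j+\big(T+n^{O(1)}\big)e^{-\Omega(K)}.$$

Here polynomial factors are absorbed into $e^{-\Omega(K)}$.

For $m\in\mathcal K_j$, we have $|\mathcal K_j|\le m$, and hence $\tau_j=O(K+\sqrt{KLm})$. Dividing by $nT$ and letting $T\to\infty$ proves the proposition. ∎

### B. Proof of Lemma 1

Each neighborhood meets fewer than $4w^2$ others. The cells therefore split into $4w^2$ families, each with pairwise disjoint neighborhoods. By Hölder's inequality, it suffices to prove

$$\mathbb E\prod_cf_c\le\prod_c(\mathbb Ef_c^2)^{1/2}$$

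for disjoint neighborhoods. It is enough to treat a single node. Indeed, integrating out one node replaces each $f_c$ by its conditional root mean square, which depends only on the configuration of the remaining nodes in $B_c$.

For a single node, $f_c$ is constant outside $B_c$, and we normalize this constant to 1. Let $\pi_c$ be the probability of $B_c$, and let $t_c$ be the conditional mean of $f_c$ on $B_c$. Then

$$\mathbb E\prod_cf_c=1+\sum_c\pi_c(t_c-1),\qquad \mathbb Ef_c^2\ge\Psi(\pi_c,t_c),$$

where $\Psi(\pi,t)=1+\pi(t^2-1)$.

Merge two sets by putting $\pi=\pi_1+\pi_2\le1$ and $t=(\pi_1t_1+\pi_2t_2)/\pi$. This preserves the first expression, while

$$\begin{aligned}\Psi(\pi_1,t_1)\Psi(\pi_2,t_2)-\Psi(\pi,t)&=\pi_1\pi_2\Big[\frac{(t_1-t_2)^2}{\pi}+(t_1^2-1)(t_2^2-1)\Big]\\&\ge\pi_1\pi_2(t_1t_2-1)^2\ge0 .\end{aligned}$$

After all sets are merged, it remains to check that $(1-\pi+\pi t)^2\le\Psi(\pi,t)$. This is Jensen's inequality. ∎

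### C. Proof of Theorem 1

We use nats in this proof, which changes only constants. Set

$$\nu=\lceil6\ln(n\ln|\mathcal Y|)\rceil,\quad \Lambda=\ln|\mathcal Y|+\nu,\quad \sigma=\frac1{8\Lambda},\quad s=\frac{\sigma}{10\Lambda},$$

$$\mu=\frac{8w^2}s,\qquad n_0=\lceil6w^2g\rceil,\qquad \Gamma=\frac{2n\ln|\mathcal X|}{g\sigma}+12 .$$

Then $\nu=O(\log n)$ and $\Lambda=\Theta(F)$, so $\mu$ and $\Gamma$ have the stated orders.

**Step 1: Reduction to the construction of a predictor.** Fix a value of $C$. Let $P_v(\cdot\mid z,y)$ be the conditional law of $U_v$ given $Z_v=z$, $Y_v=y$, and this value. Choose it arbitrarily where it is undefined. A *predictor* $Q$ is a family of distributions $Q_v(\cdot\mid z)$, one for each node and each possible state.

Fix also a value of $\Omega$ that has positive probability jointly with the value of $C$. All $Z_v$ and $U_v$ are now constants. Write $\mathbb E_0$ for expectation over *uniform* positions, and define

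$$r_v(y)=\frac{P_v(U_v\mid Z_v,y)}{Q_v(U_v\mid Z_v)},\qquad \delta(Q)=\mu\ln\mathbb E_0\prod_vr_v(Y_v)^{1/\mu}.$$

We will construct a predictor with $\delta(Q)\le\Gamma$ that is determined by $C$ and an $h$-bit description $G$.

This suffices. Apply (2) to the true conditional law of $\xi$ given $(\Omega,C)$, and average over $(\Omega,C)$. Since $\xi$ is uniform and independent of $\Omega$,

$$\mathbb E\sum_v\ln r_v(Y_v)\le\Gamma+\mu I(C;\xi\mid\Omega).$$

By (1), the left side is at least $\sum_v[H(U_v\mid Z_v,C,G)-H(U_v\mid Z_v,Y_v,C)]$. This gives (3).

**Step 2: Moves.** Start with

$$Q_v(\cdot\mid z)=\frac1{|\mathcal Y|}\sum_yP_v(\cdot\mid z,y).$$

Then $Q_v(U_v\mid Z_v)>0$, $r_v\le|\mathcal Y|$, and $\delta(Q)\le n\ln|\mathcal Y|$.

A *move* specifies $\theta_v(z)\in[0,1]$ and $y_v(z)\in\mathcal Y$, and replaces $Q_v(\cdot\mid z)$ by

$$\Big(1-\frac{\theta_v(z)}2\Big)Q_v(\cdot\mid z)+\frac{\theta_v(z)}2P_v(\cdot\mid z,y_v(z)).$$

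We will make at most $\nu$ moves. Each at most doubles $r_v$, so $\ln r_v\le\Lambda$ throughout. For the current predictor, put

$$\ell_v(y)=\max\{\ln r_v(y),-2\},\qquad \psi_v(y)=\ln\frac{1+r_v(y)}2,\qquad \phi(x)=e^{\min\{x,1\}}.$$

Write $\theta_v$ and $y_v$ for the values at $z=Z_v$. By concavity, a move decreases $\delta$ by

$$\sum_v\ln\Big(1+\theta_v\frac{r_v(y_v)-1}2\Big)\ge\sum_v\theta_v\psi_v(y_v).$$

Call the right side the *score* of the move. We allow two types of moves.

*Type 1.* The move names an observation $y\in\mathcal Y$. Every node uses $y_v(z)=y$ and $\theta_v(z)=1$.

*Type 2.* The move names a point $\zeta$ of some cell $c$ and a configuration $\chi$ of at most $n_0$ nodes in $B_c$. It also lists the true pairs $(Z_u,U_u)$ of these nodes.

Let $\chi^v$ be obtained from $\chi$ by placing $v$ at $\zeta$, removing any previous entry for $v$. Let $x_v$ be the string that cell $c$ produces from $\chi^v$ when $v$ has state $z$. Let

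$$\Phi^{(v)}=\sum_u\ell_u(\zeta_u,x_v),$$

where $u$ runs over the nodes other than $v$ that $\chi$ places in $c$, and $\zeta_u$ is the position of $u$. The move uses

$$y_v(z)=(\zeta,x_v),\qquad \theta_v(z)=\mathbf 1\{|\chi^v|\le n_0\}\,\frac{\phi(s\Phi^{(v)})}e .$$

These quantities can be computed from $z$, $C$, the current predictor, and the description of the move.

Either type is described with $O(gb)$ bits. Thus a sequence of at most $\nu$ moves fits in $h=\Theta(gb\log n)$ bits and, with $C$, determines the final predictor.

Let $\eta$ be the maximum of zero and all available scores. We will prove that

$$\delta(Q)>\Gamma\quad\Longrightarrow\quad\eta\ge\delta(Q)/6. \tag{7}$$

Given (7), repeatedly take a move of maximum score. Each multiplies $\delta$ by at most $5/6$, so $\delta\le\Gamma$ after at most $\nu$ moves.

**Step 3: A scalar inequality.** Write $r,\ell,\psi$ for the values at any $(v,y)$. For $0<t\le\sigma$, we claim that

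$$\frac{e^{t\ell}-1}t\le\ell e^{t\ell}\le2\psi. \tag{8}$$

The first inequality is $e^x-1\le xe^x$.

For the second, suppose first that $r<e^{-2}$. Then $\ell e^{t\ell}\le-2e^{-1/8}<-2\ln2\le2\psi$.

Otherwise $r=e^\ell$ and $|\ell|\le\Lambda$. Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\ln\cosh x\ge x^2/(2+2|x|)$. Hence

$$2\psi-\ell=2\ln\cosh\frac\ell2\ge\frac{\ell^2}{4+2|\ell|}\ge\frac{\ell^2}{4\Lambda}\ge2t\ell^2\ge\ell(e^{t\ell}-1),$$

where the last step uses $|t\ell|\le1$. This proves (8).

**Step 4: Large cells.** Suppose, contrary to (7), that $\delta=\delta(Q)>\Gamma$ and $\eta<\delta/6$. Define

$$\Phi_c=\sum_{v:\,\xi_v\in c}\ell_v(\xi_v,X_c).$$

This depends only on the configuration in $B_c$. Since $\ln r_v\le\ell_v$, Lemma 1 gives

$$\delta\le\frac1s\sum_c\ln\mathbb E_0e^{s\Phi_c}. \tag{9}$$

Fix $x\in\mathcal X$. Independence of the positions and (8) give

$$\begin{aligned}\mathbb E_0\exp\Big(\sigma\sum_{v:\,\xi_v\in c}\ell_v(\xi_v,x)\Big)&=\prod_v\Big(1+\frac1{|\mathcal P|}\sum_{\zeta\in c}\big(e^{\sigma\ell_v(\zeta,x)}-1\big)\Big)\\&\le\exp\Big(\frac{2\sigma}{|\mathcal P|}\sum_{\zeta\in c}\sum_v\psi_v(\zeta,x)\Big)\le e^{2\sigma\eta/J}.\end{aligned}$$

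The last step holds because the inner sum is the score of a Type 1 move, and $c$ has $|\mathcal P|/J$ points. Summing over the possible values of $X_c$ yields

$$\mathbb E_0e^{\sigma\Phi_c}\le|\mathcal X|e^{2\sigma\eta/J}. \tag{10}$$

By (9), (10), and Jensen's inequality, $\delta\le(J/\sigma)\ln|\mathcal X|+2\eta$. Since $\eta<\delta/6$,

$$\delta<\frac{3J}{2\sigma}\ln|\mathcal X|.$$

Comparing this with $\delta>\Gamma$, and substituting the resulting bound on $\eta$ into (10), we obtain

$$J>n/g,\qquad \mathbb E_0e^{\sigma\Phi_c}\le|\mathcal X|^2. \tag{11}$$

**Step 5: Small cells.** Let $\mathcal E$ be the event that $B_c$ contains at most $n_0$ nodes. Using $e^x-1\le xe^x$ when $x\le1$, we have

$$e^{s\Phi_c}-1\le s\,\mathbf 1_{\mathcal E}\,\Phi_c\,\phi(s\Phi_c)+e\,\mathbf 1_{\mathcal E^c}+e^{s\Phi_c}\mathbf 1\{s\Phi_c>1\}. \tag{12}$$

By (11), the population of $B_c$ is binomial with mean at most $w^2g$. The Chernoff bound therefore gives $\mathbb E_0\mathbf 1_{\mathcal E^c}\le2^{-n_0}\le n^{-54}$. Also by (11), the last term of (12) has expectation at most

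$$e^{1-\sigma/s}\,\mathbb E_0e^{\sigma\Phi_c}\le e^{1-10\Lambda}|\mathcal X|^2\le e\,n^{-20}.$$

To bound the first term, let $\chi$ be the configuration in $B_c$ under uniform positions. Conditioning on $\xi_v=\zeta$ has the same effect in distribution as moving $v$ to $\zeta$. In the notation of a Type 2 move,

$$\mathbb E_0\big[\mathbf 1_{\mathcal E}\Phi_c\phi(s\Phi_c)\big]=\frac1{|\mathcal P|}\sum_{\zeta\in c}\mathbb E_0\sum_v\mathbf 1\{|\chi^v|\le n_0\}\,\ell_v(y_v)\,\phi\big(s\Phi^{(v)}+s\ell_v(y_v)\big).$$

The function $\ln\phi$ is nondecreasing and 1-Lipschitz. Hence, for either sign of $\ell$,

$$\ell\,\phi(x+s\ell)\le\phi(x)\,\ell e^{s\ell}.$$

By (8), the sum over $v$ is therefore at most $2e\sum_v\theta_v\psi_v(y_v)$. If $|\chi|\le n_0$, this is $2e$ times the score of a Type 2 move. If $|\chi|>n_0$, it is zero. Thus

$$\mathbb E_0\big[\mathbf 1_{\mathcal E}\Phi_c\phi(s\Phi_c)\big]\le2e\eta/J.$$

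Insert these three estimates into (9), using $\ln x\le x-1$. Since $J/s=O(n^5)$, for large $n$ we get

$$\delta\le2e\eta+1<\frac e3\,\delta+1.$$

Hence $\delta<12$, which contradicts $\delta>\Gamma$. This proves (7) and the theorem. ∎

### D. Proof of Lemma 3

Divide $1,\dots,nT$ into consecutive blocks of $q$ indices, the last possibly shorter. Let $\mathcal H_i$ consist of $A_i$ and all triples $(A_j,d_j,V_j)$ that precede $i$ in its block. Then

$$H(V_i\mid A_i,d_i,C)\ge H(V_i\mid\mathcal H_i,d_i)-I(V_i;C\mid\mathcal H_i,d_i). \tag{13}$$

Consider a block starting at $i_0$. By the chain rule, its mutual information terms sum to at most the information between $C$ and the whole block, conditioned on $A_{i_0}$. The block is constant when $A_{i_0}=\perp$, so this is at most $h_0\Pr(N\ge i_0)$. Over all blocks, these terms total at most

$$h_0\,\mathbb E\lceil N/q\rceil\le h_0(\mathbb EN/q+1). \tag{14}$$

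Next, fix a value $x$ of $\mathcal H_i$ with $A_i\ne\perp$. The library is uniform, so conditioning on this value reduces its entropy by at most $\log(1/\Pr(\mathcal H_i=x))$. By subadditivity,

$$\sum_m\big[KF-H(W_m\mid\mathcal H_i=x)\big]\le\log\frac1{\Pr(\mathcal H_i=x)},$$

and every summand is nonnegative.

Given $\mathcal H_i=x$, the new index $d_i$ is independent of the library and takes each value with probability at most $p^*$. Therefore

$$H(V_i\mid d_i,\mathcal H_i=x)\ge KF-p^*\log\frac1{\Pr(\mathcal H_i=x)}.$$

There are at most $2^{qb}$ such values $x$, with total probability $\Pr(N\ge i)$. Averaging and using $t\log(1/t)\le1$ gives

$$H(V_i\mid\mathcal H_i,d_i)\ge\Pr(N\ge i)(KF-p^*qb)-p^*.$$

Sum over $i$ and apply (13) and (14). The result is at least

$$\mathbb EN\,(KF-p^*qb-h_0/q)-h_0-p^*nT.$$

The assumptions on $q$ complete the proof. ∎

### E. Proof of Proposition 2

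Fix $\mathcal K$ and a window as in Section V-A. Let $U_v^t$ be the file that $v$ is requesting at the end of slot $t$ if its index is in $\mathcal K$, and let $U_v^t=\perp$ otherwise. Apply Lemma 2 with constant $C_T$, so that $C_0$ has $Th$ bits.

Let $\mathcal D$ be the event that $v$ delivers a file in slot $t$. It is determined by $(Z_v^{t-1},Y_v^t)$. On $\mathcal D$, this pair determines $U_v^{t-1}$. On its complement, the pair determines $Z_v^t$, and $U_v^t=U_v^{t-1}$. Consequently,

$$\begin{aligned}H(U_v^{t-1}\mid Z_v^{t-1},Y_v^t,C_t)&\le\Pr(\mathcal D^c)\,H(U_v^t\mid Z_v^t,C_t,\mathcal D^c)\\&\le H(U_v^t\mid Z_v^t,C_t)-R_{v,t},\end{aligned}$$

where $R_{v,t}=\Pr(\mathcal D)\,H(U_v^t\mid Z_v^t,C_t,\mathcal D)$. Substitute this into (4). The entropies telescope, and $H(U_v^T\mid Z_v^T)\le KF$, so

$$\sum_{v,t}R_{v,t}\le nKF+\mu Th+T\Gamma.$$

The left side is the expected total logarithmic loss in predicting the newly requested files $V_1,\dots,V_N$ by the conditional laws that define $R_{v,t}$. The law used for $V_i$ is determined by $(A_i,d_i,C_0)$. By (1), the left side is therefore at least $\sum_iH(V_i\mid A_i,d_i,C_0)$.

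Whenever $p^*qb\le KF/4$ and $Th\le qKF/4$, Lemma 3 now gives

$$\frac{KF}2\,\mathbb EN\le nKF+(\mu+1)Th+T\Gamma+p^*nT. \tag{15}$$

Each delivery triggers a request that lies in $\mathcal K$ with probability $p(\mathcal K)$. Hence the expected number of deliveries in the window is $\mathbb EN/p(\mathcal K)$. If the right side of (15) is $O(nKF)$ for every window, then

$$D(n)=\Omega\big(p(\mathcal K)\,T\big). \tag{16}$$

We use this conclusion twice.

**The first term.** Take $\mathcal K=\{m:m>m_0\}$, where $m_0$ is a large constant. Then $p(\mathcal K)=\Omega(1)$ and $p^*\le2^\alpha/m_0\le KF/(4b)$.

In place of Theorem 1, use the elementary bound

$$H(U_v\mid Z_v)\le H(U_v\mid Z_v,Y_v)+\log|\mathcal Y|.$$

The argument above then gives (15) with $h=0$ and $\Gamma=O(nF)$. Taking $q=1$ and $T=K$, we obtain $D(n)=\Omega(K)$.

**The second term.** Take $\mathcal K=\{m:m>M/2\}$. Then

$$p^*\le2^{\alpha+1}/M,\qquad p(\mathcal K)=\Theta\big(M^{1-\alpha}/H_\alpha(M)\big).$$

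For a small constant $\varepsilon>0$, set

$$q=\min\{\lfloor\varepsilon M\rfloor,\lceil n/F^2\rceil\},\qquad g=\sqrt{\frac{qF}{K\log n}},\qquad T_0=\frac{gK}F=\sqrt{\frac{qK}{F\log n}} .$$

Then $p^*qb\le KF/4$ and $g\le n$. We must show that $D(n)=\Omega(p(\mathcal K)T_0)$.

If $g<\log n$, then $T_0<K$, and the first term suffices. Otherwise, use Theorem 1 with this $g$, and put $T=\lfloor qKF/(4h)\rfloor$. Here $qKF/(4h)=\Theta(T_0)$. If $T=0$, then $T_0=O(1)$, and the first term again suffices.

In the remaining case, $T=\Theta(T_0)$ and $T\le q\le n$. The last three terms of (15) satisfy

$$(\mu+1)Th=O(qKF^3)=O(nKF),$$

$$T\Gamma=O(T_0nF^2/g)=O(nKF),\qquad p^*nT=O(n).$$

Thus (16) gives $D(n)=\Omega(p(\mathcal K)T_0)$. All bounds are uniform in the common random string, so they also hold for randomized protocols. ∎
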